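# Compiling Acceptable Logic Programs into Programs That Are Acyclic up to Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Two notions underlie termination proofs for logic programs with negation. Acyclicity asks only for a level mapping. Acceptability, which accounts for the Prolog selection rule, also asks for a model of the program. This paper determines how much of that semantic information is unavoidable when a program may be rewritten but must keep its relations and its bounded queries, including the non-ground ones. The language is assumed to have infinitely many function symbols of every arity.

We show that every acceptable program can be compiled into a program without negated atoms whose proof of acceptability uses, besides a level mapping, only the truth of inequalities $X\neq Y$ and $\forall\bar Y(X\neq f(\bar Y))$. Another set of first-order equality constraints can play this role if and only if it defines these inequalities by existential positive formulas. We also characterize the programs for which plain acyclicity yields exactly the same bounded queries. The compilation raises levels by at most a tower of exponentials of linear height, and such an increase cannot be avoided in general.

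## 1. Introduction

Negated atoms make logic programs a convenient language for non-monotonic reasoning. The constructive negation of Chan (1988) computes answers for such atoms even when they contain variables, provided that the subsidiary computations are finite. The questions that a general logic program can answer completely are thus determined by its terminating queries.

Termination under every selection rule is described by the acyclic programs of Apt and Bezem (1991). Termination under the Prolog selection rule is described by the acceptable programs of Apt and Pedreschi (1993). For constructive negation both descriptions are exact (Marchiori, 1996b). The second is harder to apply, since it requires a model of the program that also satisfies part of its completion. Marchiori (1996a) therefore proposed to isolate the parts of a program whose termination depends on the selection rule, and to keep the semantic information in the proof to a minimum.

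We ask what this minimum is. A model may be needed merely because of the way a program is written. It may also be needed by every program that defines the same relations and answers the same queries. To separate these cases we introduce *$\Gamma$-acyclicity*, where $\Gamma$ is a set of constraints. Levels must decrease as in an acyclic program, except that the proof may assume the constraints from $\Gamma$ that precede a call. Nothing may be assumed about the relations of the program.

Our basic result, Theorem 5.2, describes exactly which combinations of a relation and a class of bounded queries are obtained from $\Gamma$-acyclic programs, for every finite $\Gamma$. With it we prove the following, always over a language with infinitely many function symbols of every arity.

- *Inequalities suffice.* Every acceptable program can be compiled into one that is acyclic up to inequalities and has the same relations and the same bounded queries. The new program is acceptable w.r.t. the trivial model, in which all atoms are true (Theorem 6.1).
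- *Inequalities are necessary.* Every set of constraints that suffices for all programs defines the inequalities positively (Theorem 6.2). Plain acyclicity already fails for list membership (Section 4.2).
- *There is an exact criterion for plain acyclicity.* It compares the depth of an atom with the depths of the atoms obtained by substituting terms for its constants (Theorem 7.1).
- *The cost is a tower of exponentials.* The compilation turns depth $n$ into depth at most a tower of height $O(n)$. For one fixed program, no choice of $\Gamma$ avoids towers of linear height (Theorem 8.2).

These results concern the expressive power of the proof methods. The compiled programs are not intended for practical use.

Sections 2 and 3 collect the facts needed about constraints and about the two classical notions. Section 4 introduces $\Gamma$-acyclicity, and Section 5 determines its expressive power. Sections 6, 7 and 8 treat inequalities, plain acyclicity and the cost. Section 9 compares the results with earlier work.

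## 2. Preliminaries

As in Kunen (1987), we fix a countable, effectively given language with infinitely many function symbols of every arity, constants included. Its set of ground terms is $\mathcal U$. The letter $\Sigma$ always denotes a finite set of function symbols. An expression is *over $\Sigma$* if all its function symbols lie in $\Sigma$. The *numerals* are the terms $\underline n=s^n(0)$.

A *constraint* is a first-order formula whose only relation symbol is $=$. Constraints are interpreted in $\mathcal U$, and we identify a constraint in the variables $X_1,\dots,X_k$ with the subset of $\mathcal U^k$ that it defines. The set of closed constraints true in $\mathcal U$ is denoted by $EQ$. The *basic inequalities* over $\Sigma$ form the set

$$\Delta_\Sigma=\{X_1\neq X_2\}\cup\{\forall\bar Y(X_1\neq f(\bar Y))\mid f\in\Sigma\}.$$

A *literal* is an atom, a negated atom or a constraint. A *query* is a finite sequence of literals. A *program* is a finite set of clauses $H\leftarrow L_1,\dots,L_m$, with $H$ an atom and the $L_i$ literals. This includes the programs of Marchiori (1996a), whose constraints are equalities and universally quantified inequalities.

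Let $\Gamma$ be a set of constraints. A *$\Gamma$-system* is a formula $\exists\bar Y(e_1\wedge\dots\wedge e_r)$, with $r\ge0$, in which each $e_i$ is an equality or an instance $\gamma(\bar t)$ of some $\gamma\in\Gamma$. A finite disjunction of $\Gamma$-systems is called *$\Gamma$-positive*, or simply *positive* if $\Gamma=\emptyset$. Up to equivalence, $\Gamma$-positive constraints are closed under $\wedge$, $\vee$ and $\exists$.

For a tuple of terms $\bar t$, let $[\bar t]$ be its set of ground instances. A *cell* with *pattern* $\bar t$ is a set $[\bar t]\setminus([\bar s_1]\cup\dots\cup[\bar s_r])$, where $\bar t$ is not an instance of any $\bar s_i$. When working over $\Sigma$, a *generic instance* of $\bar t$ is obtained by replacing its variables with distinct constants outside $\Sigma$. Finally, put $tow(0,l)=l$, $tow(n+1,l)=2^{tow(n,l)}$ and $tow(n)=tow(n,1)$.

The next lemma is a form of quantifier elimination for finite terms (Kunen, 1987; Maher, 1988). We give the proof because we need its output format and its cost.

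**Lemma 2.1** *Let $c$ be a constraint over $\Sigma$, of length $l$ and quantifier depth $q$.*

**(i)** *$c$ is a finite union of cells over $\Sigma$. Each cell contains the generic instances of its pattern.*

**(ii)** *$c$ is equivalent to a $\Delta_\Sigma$-positive constraint over $\Sigma$.*

**(iii)** *Both forms can be computed in time $tow(O(q+1),l)$. In particular, $EQ$ is decidable.*

**(iv)** *$c$ does not define the set of numerals.*

*Proof.* (i) For tuples over $\Sigma$, a generic instance of $\bar t$ lies in $[\bar s]$ iff $\bar t$ is an instance of $\bar s$. This gives the second claim, and shows that a difference $[\bar t]\setminus\bigcup_i[\bar s_i]$ is a cell or is empty. By unification, an equality defines either $\emptyset$ or a set $[\bar t]$, and so does an intersection of two such sets. Finite unions of cells are therefore closed under Boolean operations.

It remains to project a cell $[\bar u,v]\setminus\bigcup_i[\bar s_i]$ along its last coordinate. By unification we may assume that $\bar s_i=(\bar u,v)\theta_i$. Let $\bar Y$ be the variables of $\bar u$, and $\bar Z$ the other variables of $v$. The instance of $(\bar u,v)$ given by $\bar Y=\bar a$ and $\bar Z=\bar b$ lies in $[\bar s_i]$ iff

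$$(\bar a,\bar b)\in[\bar Y\theta_i,\bar Z\theta_i].$$

Let $J$ be the set of those $i$ for which $\bar Z\theta_i$ consists of distinct variables not occurring in $\bar Y\theta_i$. For $i\in J$ the condition says that $\bar a\in[\bar Y\theta_i]$, whatever $\bar b$ is. For $i\notin J$ it is false whenever $\bar b$ consists of distinct constants occurring neither in $\Sigma$ nor in $\bar a$. The projection is thus $[\bar u]\setminus\bigcup_{i\in J}[\bar u\theta_i]$.

(ii) By (i) it suffices to express $\bar X\notin[\bar s]$. Obtain $\bar s'$ from $\bar s$ by giving every variable occurrence its own name. Then $\bar X\notin[\bar s]$ iff either some $X_i\notin[s'_i]$, or $\exists(\bar X=\bar s'\wedge Y\neq Y')$ holds for two copies $Y,Y'$ of one variable. For terms without repeated variables use recursion. The formula $X\notin[Y]$ is false, and $X\notin[f(s_1,\dots,s_m)]$ is equivalent to

$$\forall\bar Y(X\neq f(\bar Y))\ \vee\ \exists\bar Y\Big(X=f(\bar Y)\wedge\bigvee_j Y_j\notin[s_j]\Big).$$

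(iii) Eliminate the quantifiers from the inside out, in $q+1$ rounds. Each round consists of conversions to disjunctive normal form and unifications, and costs a fixed number of exponentials. So does the passage from (i) to (ii).

(iv) Take $\Sigma$ to contain $0$ and $s$. A cell with a non-ground pattern contains a generic instance, which is not a numeral. Hence a definable set of numerals is finite. □

We shall use the customary encoding of deterministic one-tape Turing machines (cf. Tärnlund, 1977). A configuration is a term $conf(q,l,r)$, where $l$ and $r$ are lists of tape symbols and $r$ begins at the scanned cell. The moves are given by finitely many pairs of terms $u\to v$. Every variable of $v$ occurs in $u$, and no two left-hand sides unify.

## 3. Acyclic and Acceptable Programs

In this section we recall the two classical notions, and attach to each acceptable program a canonical model and level mapping. A *level mapping* assigns a natural number $|A|$ to each ground atom, and $|\neg A|=|A|$.

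Let $Neg_P$ consist of the relations occurring in negated atoms of $P$, together with all relations on which these depend. An atom is *supported* in a Herbrand model $I$ of $P$ if it is the head of a ground clause instance whose body is true in $I$. The model is *specialized* if all its atoms with a relation in $Neg_P$ are supported. It is a model of the Clark completion $comp(P)$ if all its atoms are supported.

**Definition 3.1 (Acyclic and Acceptable Programs)** Let $H\leftarrow L_1,\dots,L_m$ range over the ground instances of clauses of $P$, and $L_i$ over the body literals that are not constraints.

- $P$ is *acyclic* if, for some level mapping, always $|H|>|L_i|$.
- $P$ is *acceptable* if, for some level mapping and some specialized model $I$, we have $|H|>|L_i|$ whenever $I\models L_1,\dots,L_{i-1}$. □

For programs without constraints, the following fact is due to Apt and Pedreschi (1993).

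**Lemma 3.2** *Let $P$ be acceptable w.r.t. $|\ |$ and $I$. Then $comp(P)$ has a unique Herbrand model $M_P$, and $P$ is acceptable w.r.t. $|\ |$ and $M_P$.*

*Proof.* Define $M$ by induction on levels: $A\in M$ iff $A$ heads a ground clause instance whose body is true in both $I$ and $M$. This is legitimate, because the atoms in a body true in $I$ have smaller level than its head.

We have $M\subseteq I$. Since $I$ is specialized, induction on levels shows that $M$ and $I$ agree on $Neg_P$. Every body literal true in $M$ is therefore true in $I$. It follows that $M$ is a model of $comp(P)$ and that $P$ is acceptable w.r.t. $|\ |$ and $M$.

Any other Herbrand model of $comp(P)$ agrees with $M$, by induction on levels. Indeed, in each clause instance, the atoms up to and including the first literal false in $M$ have smaller level than the head. □

**Definition 3.3 (Depth and Bounded Query)** Let $P$ be acceptable. A ground atom $A$ *calls* $B$ if there is a ground clause instance $A\leftarrow L_1,\dots,L_m$ in which some $L_i$ is $B$ or $\neg B$, and $M_P\models L_1,\dots,L_{i-1}$. The *depth* $d_P(A)$ is the greatest length of a chain of calls starting at $A$.

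A query is *bounded* if $d_P$ is bounded on the non-constraint literals $L_i$ of those ground instances $L_1,\dots,L_m$ of the query for which $M_P\models L_1,\dots,L_{i-1}$. □

By Lemma 3.2 the depth is finite. It is the least level mapping that makes $P$ acceptable w.r.t. $M_P$.

These notions have an operational meaning for programs with equality and inequality constraints, executed with constructive negation (Marchiori, 1996b). Acyclicity is equivalent to termination of all ground queries under all selection rules. Acceptability is equivalent to their termination under the Prolog rule. In each case the terminating queries are those bounded w.r.t. a suitable level mapping. We use this only to interpret our theorems, which are stated and proved in terms of level mappings.

### 3.1 An Example: Deleting Literals

One cannot save semantic information simply by deleting the calls to an acyclic subprogram. Consider the program

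```
1) p ← ¬q, p.
2) q ← r.
3) r ← s.
```

Clause 3 is acyclic. After deleting it and the call to `r`, the remaining program is acceptable w.r.t. the model $\{q\}$. With $|p|=2$, $|q|=|r|=1$ and $|s|=0$, the program satisfies all the conditions of up-acceptability (Marchiori, 1996a, Definition 5.3). Yet `q` fails in the full program, so `p` loops.

Theorem 5.5 of that paper therefore needs an additional hypothesis when deleted literals affect a negated relation. We do not rely on it.

## 4. $\Gamma$-Acyclicity

We now make the semantic information available to a proof into a parameter. After the definitions, we show that depths can be described by constraints, and apply this to an example.

### 4.1 Guards and Replacements

**Definition 4.1 ($\Gamma$-Acyclic Program)** Let $\Gamma$ be a set of constraints. A *guard* of a clause is a body literal of the form $\gamma(\bar t)$ with $\gamma\in\Gamma$. A ground atom $A$ *$\Gamma$-calls* $B$ if there is a ground clause instance $A\leftarrow L_1,\dots,L_m$ in which some $L_i$ is $B$ or $\neg B$, and all guards to the left of $L_i$ are true.

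A program $P$ is *$\Gamma$-acyclic* if some level mapping decreases strictly along every $\Gamma$-call. The least such mapping, denoted by $d_P^\Gamma$, gives the greatest length of a chain of $\Gamma$-calls. □

For $\Gamma=\emptyset$ this is acyclicity. Every $\Gamma$-acyclic program is acceptable. Indeed, a model of its completion can be defined by induction on levels, because a body whose constraints are true contains only atoms of smaller level than its head. Every call is a $\Gamma$-call, so $d_P\le d_P^\Gamma$. A $\Gamma$-acyclic program without negated atoms is also acceptable w.r.t. the model consisting of all ground atoms.

For functions $d,e$ from one set to the natural numbers, write $d\preceq e$ if $d\le g\circ e$ for some function $g$. Equivalently, $d$ is bounded on every set on which $e$ is bounded. Write $d\approx e$ if $d\preceq e\preceq d$.

**Definition 4.2 (Replacement)** A *$\Gamma$-replacement* of an acceptable program $P$ is a $\Gamma$-acyclic program $R$ such that, on the atoms whose relation occurs in $P$:

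1. $M_R$ and $M_P$ agree;
2. $d_R^\Gamma\preceq d_P$.

The replacement is *exact* if also $d_P\preceq d_R$ on these atoms. □

Every bounded query in the relations of $P$ remains bounded in a replacement. For an atomic query, the bound follows from the guards alone. In an exact replacement $d_P\approx d_R\approx d_R^\Gamma$, so the two programs have the same bounded queries in these relations.

The next definition describes a relation and its termination behaviour without mentioning a program.

**Definition 4.3 (Specification)** A *specification* over $\Sigma$ is a pair $(\rho,\lambda)$, with $\rho\subseteq\mathcal U^k$ and $\lambda:\mathcal U^k\to\mathbb N$, such that the sets

$$D_n=\{\bar a\mid\lambda(\bar a)\ge n\},\qquad T_n=\rho\setminus D_n$$

are defined by constraints over $\Sigma$ that can be computed from $n$. □

When a relation $p$ of $P$ is fixed, we write $\rho_p=\{\bar a\mid p(\bar a)\in M_P\}$ and regard depths as functions of $\bar a$.

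**Lemma 4.4** *Let $p$ be a relation of a program $P$ over $\Sigma$.*

**(i)** *If $P$ is acceptable, then $(\rho_p,d_P)$ is a specification over $\Sigma$. Its constraints $D_n$ and $T_n$ are computable from $P$ and $n$. For fixed $P$ they have quantifier depth $O(n)$ and can be written down in time $2^{O(n)}$.*

**(ii)** *If $P$ is $\Gamma$-acyclic, then $(\rho_p,d_P^\Gamma)$ is a specification over $\Sigma$. The set $\{d^\Gamma_P\ge n\}$ is a disjunction of $2^{O(n)}$ $\Gamma$-systems over $\Sigma$, each with $O(n)$ symbols.*

*Proof.* (i) We define $D_n^q$ and $T_n^q$ for all relations $q$ simultaneously, starting from $D_0^q=true$ and $T_0^q=false$. Extend them to literals as follows.

| $L$ | $D_n[L]$ | $T_n[L]$ |
|---|---|---|
| $q(\bar t)$ | $D_n^q(\bar t)$ | $T_n^q(\bar t)$ |
| $\neg q(\bar t)$ | $D_n^q(\bar t)$ | $\neg D_n^q(\bar t)\wedge\neg T_n^q(\bar t)$ |
| a constraint $c$ | $false$ | $c$ |

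Let the outer disjunctions below range over the clauses $q(\bar s)\leftarrow L_1,\dots,L_m$, whose variables $\bar Y$ are renamed apart from $\bar X$. Put

$$D^q_{n+1}=\bigvee\exists\bar Y\Big(\bar X=\bar s\wedge\bigvee_{i\le m}\big(D_n[L_i]\wedge\bigwedge_{j<i}T_n[L_j]\big)\Big),$$

$$T^q_{n+1}=\neg D^q_{n+1}\wedge\bigvee\exists\bar Y\Big(\bar X=\bar s\wedge\bigwedge_{j\le m}T_n[L_j]\Big).$$

Assume that the formulas are correct for $n$. An atom has depth at least $n+1$ iff it calls an atom of depth at least $n$. In a clause instance witnessing this, take the leftmost non-constraint literal of depth at least $n$. The literals before it are true, and each is a constraint or has depth less than $n$. This justifies the first formula.

An atom of depth at most $n$ is true iff it heads a clause instance with a true body. All atoms in that body are called, and so have depth less than $n$. This justifies the second formula.

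Each step multiplies the length by at most a constant, and adds at most a constant to the quantifier depth.

(ii) Put $E_0^q=true$. Let $E^q_{n+1}$ be the disjunction of the formulas $\exists\bar Y(\bar X=\bar s\wedge G\wedge E_n^r(\bar t))$. There is one such formula for each clause with head $q(\bar s)$ and each body literal $r(\bar t)$ or $\neg r(\bar t)$, and $G$ is the conjunction of the guards to its left.

Then $E_n^p$ defines $\{d_P^\Gamma\ge n\}$, and distributing the disjunctions gives the stated form. Since $D^p_n\subseteq E^p_n$, the set $\rho_p\setminus E_n^p$ is defined by $T_n^p\wedge\neg E_n^p$. □

**Corollary 4.5** *Let $R$ be $\Gamma$-acyclic and let $\bar a$ be ground. If $\{z\mid p(\bar a,z)\in M_R\}$ is the set of numerals, then $d_R^\Gamma$ is unbounded on the instances of $p(\bar a,Z)$.*

*Proof.* Otherwise Lemma 4.4(ii) gives a constraint defining the numerals, contrary to Lemma 2.1(iv). □

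### 4.2 An Example: List Membership

The program MEMBER below stops at the first occurrence of the element it is looking for. It is the program `memberd` discussed by Neumerkel and Kral (2016).

```
1) mem(X,[X|T]) ←.
2) mem(X,[Y|T]) ← X ≠ Y, mem(X,T).
```

Every ground instance of the query `mem(a,[a|T])` has depth $0$. No acyclic program for this relation can keep the query bounded by acyclicity alone.

**Proposition 4.6** *Let $R$ be an acyclic program that defines the same relation $mem$. Then $d_R^\emptyset$ is unbounded on the instances of $mem(a,[a|T])$. Thus MEMBER has no $\emptyset$-replacement.*

*Proof.* Otherwise some set $E=\{d_R^\emptyset\ge j\}$ contains no instance of $(a,[a|T])$. By Lemmas 4.4 and 2.1, $E$ is positive and $\rho_{mem}\setminus E$ is a Boolean combination of finitely many sets $[\bar s]$.

Choose distinct constants $b,c$ occurring neither in $E$ nor in these tuples $\bar s$. Choose $n\ge1$ larger than the height of every term in the tuples. Consider the two lists of length $n+1$

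$$l=[c,\dots,c,b],\qquad l'=[c,\dots,c,c].$$

Replacing $b$ and $c$ by $a$ preserves membership in the positive constraint $E$. It turns both $(b,l)$ and $(b,l')$ into instances of $(a,[a|T])$. So neither pair lies in $E$, and $\rho_{mem}\setminus E$ contains the first pair but not the second.

However, the two pairs carry the same symbols at all positions of depth less than $n$. The subterms at those positions are $b$, copies of $c$, and tails of different lengths, so the same equalities hold among them. Hence the pairs belong to the same sets $[\bar s]$, a contradiction. □

The program $R$ may use negation, constraints and auxiliary relations freely. The dependence on the selection rule is therefore a property of the relation and the query.

## 5. The Expressive Power of $\Gamma$-Acyclic Programs

In this section we determine which specifications come from $\Gamma$-acyclic programs. In the example, the obstruction was a map that preserves equalities but turns long computations into short ones. We show that maps of this kind are the only obstruction, provided that we consider all models of $EQ$.

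**Definition 5.1 (Realization)** A $\Gamma$-acyclic program $R$ *realizes* a specification $(\rho,\lambda)$ if it has a relation $p$ for which $\rho_p=\rho$ and $d_R\approx d_R^\Gamma\approx\lambda$. □

Call a program *guarded binary* if every clause body consists of at most one constraint followed by at most one atom. In particular, such a program has no negated atoms.

Given a specification, a tuple in a model of $EQ$ *diverges* if it satisfies every $D_n$. No tuple in $\mathcal U$ diverges, but other models may contain elements such as infinite lists. A *$(\Sigma,\Gamma)$-homomorphism* is a map between models of $EQ$ that commutes with the symbols of $\Sigma$ and preserves the truth of every member of $\Gamma$.

**Theorem 5.2** *Let $\Gamma$ be a finite set of constraints and let $S=(\rho,\lambda)$ be a specification. Let $\Sigma$ range over the finite sets containing the function symbols of $\Gamma$ and $S$. The following are equivalent.*

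**(a)** *Some $\Gamma$-acyclic program realizes $S$.*

**(b)** *There is $\Sigma$ such that for every $n$ there are $m$ and a $\Gamma$-positive constraint $E$ over $\Sigma$ with $D_m\subseteq E\subseteq D_n$.*

**(c)** *There is $\Sigma$ such that every $(\Sigma,\Gamma)$-homomorphism sends divergent tuples to divergent tuples.*

*If (b) holds for $\Sigma$, then the program in (a) can be chosen guarded binary, with all its constraints instances of members of $\Gamma\cup\Delta_\Sigma$.*

We prove the logical implications first, and then construct the program.

### 5.1 Preservation of Divergence

*Proof that (a) implies (b).* Let $R$ realize $S$, and let $\Sigma$ also contain the symbols of $R$. Given $n$, choose $j$ such that $d_R^\Gamma<j$ on $\{\lambda<n\}$. Then choose $m$ such that $\lambda<m$ on $\{d_R^\Gamma<j\}$. The set $E=\{d_R^\Gamma\ge j\}$ lies between $D_m$ and $D_n$, and it is $\Gamma$-positive by Lemma 4.4(ii). □

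*Proof that (b) and (c) are equivalent.* The inclusions in (b) hold in every model of $EQ$, and $(\Sigma,\Gamma)$-homomorphisms preserve $\Gamma$-positive constraints over $\Sigma$. So (b) implies (c).

The converse follows the classical proof of the homomorphism preservation theorem (see Hodges, 1993). Fix $\Sigma$ as in (c), and fix $n$. Let $\Pi$ be the set of $\Gamma$-positive constraints over $\Sigma$ that include some $D_m$. It contains $true$ and is closed under conjunction. Suppose that none of its members is included in $D_n$. By compactness, some tuple $\bar b$ in a model $\mathfrak B$ of $EQ$ satisfies $\neg D_n$ and all of $\Pi$.

Let $\Pi'$ be the set of $\Gamma$-positive constraints over $\Sigma$ that are false at $\bar b$. It is closed under finite disjunctions and disjoint from $\Pi$. Hence $D_m\wedge\neg E$ is satisfiable for all $m$ and all $E\in\Pi'$. By compactness, some divergent tuple $\bar a$ in a model $\mathfrak A$ of $EQ$ falsifies every member of $\Pi'$. Thus every $\Gamma$-system over $\Sigma$ true at $\bar a$ is true at $\bar b$.

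Introduce new names for the elements of $\mathfrak A$. Add to the elementary diagram of $\mathfrak B$ the following sentences:

- the equalities over $\Sigma$ in these names that hold in $\mathfrak A$;
- the instances of members of $\Gamma$ at these names that hold in $\mathfrak A$;
- the equalities $\bar a=\bar b$.

Any finite set of added sentences amounts to a $\Gamma$-system true at $\bar a$, so it can be satisfied in $\mathfrak B$. A model of the whole theory gives a $(\Sigma,\Gamma)$-homomorphism from $\mathfrak A$ into an elementary extension of $\mathfrak B$, sending $\bar a$ to $\bar b$. Since $\bar b$ does not diverge, this contradicts (c). □

### 5.2 Construction of the Program

Assume (b). Since $EQ$ is decidable, exhaustive search computes numbers $0=n_0<n_1<\cdots$ and $\Gamma$-positive constraints $E_j$ over $\Sigma$ such that $E_0=true$ and

$$D_{n_{j+1}}\subseteq E_{j+1}\subseteq D_{n_j}.\tag{1}$$

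The program works in rounds. A round obtains some index $j$, accepts the arguments if they satisfy $T_{n_j}$, and starts another round if they satisfy $E_j$. The constraints are produced as ground data, by a computation that never inspects the arguments. They are then applied to the arguments by a small stack machine.

**Codes.** Take distinct constants `begin`, `next`, `push`, `eq`, `yes`, `again`, `mk_f` for $f\in\Sigma$, and `test_γ` for $\gamma\in\Gamma\cup\Delta_\Sigma$. Name the free variables of a system $X_1,\dots,X_k$, and its existential variables $X_{k+1},X_{k+2},\dots$. Codes are words defined as follows.

- The code of $X_i$ is $i-1$ copies of `next`, followed by `push`.
- The code of $f(t_1,\dots,t_m)$ consists of the codes of $t_1,\dots,t_m$, followed by `mk_f`.
- The codes of $t_1=t_2$ and $\gamma(t_1,\dots,t_m)$ are formed likewise, ending in `eq` and `test_γ` respectively.
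- The code of a system is the concatenation of the codes of its conjuncts.

Write $T_{n_j}$ in $\Delta_\Sigma$-positive form, using Lemma 2.1. Let $w_j$ be the concatenation of the following *blocks*:

- `begin` *code* `yes`, for each system of $T_{n_j}$;
- `begin` *code* `again`, for each system of $E_j$.

We take $w_0$ to be `begin again`. A block ending in `again` tests only members of $\Gamma$.

**The enumerator.** Choose a deterministic Turing machine that runs forever from its empty initial configuration $c_0$ and has a distinguished output state. At its $j$-th visit to that state, for $j=1,2,\dots$, the tape from the scanned cell onward holds $w_j$ followed only by blanks.

Let $j(N)$ be the number of moves made from the output state among the first $N$ moves. Let $N_j$ be the least $N$ with $j(N)=j$. Then $N_j\ge j$.

**The program $R$.** Below, `X̄` abbreviates the $k$ arguments `X1,...,Xk`, and words are represented as lists.

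```
1)  p(X̄) ← loop(0,X̄).
2)  loop(N,X̄) ← run(N,c0,w0,N,X̄).
3)  run(s(K),u,O,N,X̄) ← run(K,v,o,N,X̄).
4)  run(0,C,O,N,X̄) ← pick(O,N,X̄).
5)  pick([I|C],N,X̄) ← pick(C,N,X̄).
6)  pick([begin|C],N,X̄) ← exec(C,[X̄|Y],[X̄|Y],[],N,X̄).
7)  exec([next|C],E,[A|W],S,N,X̄) ← exec(C,E,W,S,N,X̄).
8)  exec([push|C],E,[A|W],S,N,X̄) ← exec(C,E,E,[A|S],N,X̄).
9)  exec([mk_f|C],E,W,[Am,...,A1|S],N,X̄) ←
        exec(C,E,W,[f(A1,...,Am)|S],N,X̄).
10) exec([eq|C],E,W,[A,A|S],N,X̄) ← exec(C,E,W,S,N,X̄).
11) exec([test_γ|C],E,W,[Am,...,A1|S],N,X̄) ←
        γ(A1,...,Am), exec(C,E,W,S,N,X̄).
12) exec([yes|C],E,W,S,N,X̄) ←.
13) exec([again|C],E,W,S,N,X̄) ← loop(s(N),X̄).
```

Line 3 stands for one clause per move $u\to v$. The term `o` is the third argument of $u$ if $u$ is in the output state, and is the variable `O` otherwise. Lines 9 and 11 stand for one clause per $f$ and per $\gamma$.

In `exec`, the argument `E` lists the values of the variables, `W` is a cursor into that list, and `S` is the stack. The local variable `Y` of clause 6 supplies the existential witnesses.

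*Proof that $R$ realizes $S$.* By induction on terms, executing the code of a term pushes its value and returns the cursor to the start of `E`. Execution stops if a required entry of `E` is missing. So the code of a system can be traversed by a chain of calls, for some value of `Y`, iff the arguments satisfy the system.

Define *round $N$* for a ground tuple $\bar a$ as the part of a chain from $loop(\underline N,\bar a)$ up to the next $loop$ atom, if there is one. Clauses 2–4 compute $w_{j(N)}$, possibly followed by blanks. Clauses 5 and 6 choose one of its blocks. Consequently:

**(A)** Round $N$ can reach an instance of clause 12 by calls iff $\bar a\in T_{n_{j(N)}}$.

**(B)** Round $N$ can reach round $N+1$ iff $\bar a\in E_{j(N)}$. This holds both for calls and for $\Gamma$-calls, because blocks ending in `again` test only members of $\Gamma$.

**(C)** Round $N$ has length $O(N+1)$, uniformly in $\bar a$, for both kinds of calls.

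*The program is $\Gamma$-acyclic.* We must bound the chains of $\Gamma$-calls from every ground atom, including atoms that no query for $p$ reaches. The relations $run$, $pick$ and $exec$ consume their first argument, and $run$ is deterministic. Hence the number of steps before the next $loop$ atom is bounded in terms of the starting atom. That $loop$ atom, if reached, is also determined by the starting atom.

It remains to consider $loop(t,\bar a)$. If $t$ is not a numeral, clause 4 never applies and the chain ends. If $t$ is a numeral, then (1) shows that $\bar a\notin E_j$ for all large $j$. By (B) and (C), the lengths of the chains are bounded.

*The relation is $\rho$.* An atom lies in $M_R$ iff a chain of calls leads from it to an instance of clause 12. By (A), $\rho_p\subseteq\rho$. Conversely, let $\bar a\in\rho$, and let $j$ be least with $\lambda(\bar a)<n_j$. For $i<j$ we have $\bar a\in D_{n_i}\subseteq E_i$, so round $N_j$ is reached. That round accepts, since $\bar a\in T_{n_j}$.

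*The depths are equivalent to $\lambda$.* If $\lambda(\bar a)<n_j$, then $\bar a\notin E_{j+1}$ by (1). No chain from $p(\bar a)$ then gets beyond round $N_{j+1}$, so

$$d_R^\Gamma(p(\bar a))=O(N_{j+1}^2).\tag{2}$$

If $\lambda(\bar a)\ge n_j$, then $\bar a\in E_i$ for every $i\le j$, and so $d_R(p(\bar a))\ge N_j\ge j$. Thus $d_R^\Gamma\preceq\lambda\preceq d_R\le d_R^\Gamma$. This completes the proof of Theorem 5.2. □

For later use, note that the proof still works if the `yes` blocks test any computable sequence of constraints over $\Sigma$ lying between $T_{n_j}$ and $\rho$. Also, clauses in line 11 whose tests occur in no $w_j$ can be omitted.

## 6. Inequalities Are Sufficient and Necessary

We can now answer the question of the introduction. We then apply the answer to queries posed to a first-order theory.

**Theorem 6.1** *From an acceptable program $P$ over $\Sigma$ one can compute an exact $\Delta_\Sigma$-replacement $R$. The program $R$ is guarded binary, its constraints are instances of basic inequalities, and it is acceptable w.r.t. the model consisting of all ground atoms. Neither a level mapping nor a model of $P$ is needed as input.*

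*Proof.* For each relation $p$ of $P$, take the specification $(\rho_p,d_P)$ of Lemma 4.4. By Lemma 2.1(ii), every $D_j$ is effectively $\Delta_\Sigma$-positive. Apply the construction of Section 5.2 with $\Gamma=\Delta_\Sigma$, $n_j=j$ and $E_j=D_j$. Let $R$ be the union of the resulting programs, with their auxiliary relations renamed apart. Each step uses only the text of $P$. □

The same argument applies to every specification. Together with Lemma 4.4, it shows that, up to $\approx$, the pairs $(\rho_p,d_P)$ of acceptable programs are exactly the specifications.

**Theorem 6.2** *Let $\Gamma$ be any set of constraints. Every acceptable program has a $\Gamma$-replacement if and only if every basic inequality is equivalent to a $\Gamma$-positive constraint.*

*Proof.* Suppose that the basic inequalities are $\Gamma$-positive, and let $P$ be an acceptable program over $\Sigma$. The definitions of the members of $\Delta_\Sigma$ use a finite set $\Gamma_0\subseteq\Gamma$ and finitely many function symbols. By Lemma 2.1(ii), each specification of $P$ satisfies Theorem 5.2(b) for $\Gamma_0$. This gives a $\Gamma_0$-replacement, which is also a $\Gamma$-replacement.

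Conversely, let $c(\bar X)$ be a basic inequality, and consider the acceptable program

```
p(X̄,Z) ← c(X̄), nat(Z).
nat(0) ←.
nat(s(Z)) ← nat(Z).
```

The atom $p(\bar a,z)$ has depth $0$ whenever $c(\bar a)$ is false. If $R$ is a $\Gamma$-replacement, then for some $j$ the $\Gamma$-positive set $E=\{d_R^\Gamma\ge j\}$ contains no such tuple $(\bar a,z)$. If $c(\bar a)$ is true, Corollary 4.5 gives a $z$ with $(\bar a,z)\in E$. Hence $c$ is equivalent to $\exists Z\,E$. □

Neither kind of basic inequality can be dropped. Given a proposed positive definition of one from the others, choose distinct constants $b,c$ that do not occur in it.

- Replacing $b$ by $c$ preserves the tests $\forall\bar Y(X\neq f(\bar Y))$ in the definition, but destroys the inequality $b\neq c$.
- For $f$ of positive arity, replacing $c$ by $f(c,\dots,c)$ is injective and preserves the tests in the definition for symbols other than $f$. It destroys the test for $f$ at $c$.

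Problems in non-monotonic reasoning are often given by a first-order theory, such as a completion or a theory of actions. Theorem 5.2 yields a program that is bounded on every constrained atomic query for which the theory has a complete answer.

**Corollary 6.3** *Let $\mathcal T$ be a recursively enumerable set of sentences over $\Sigma$. Suppose that $\mathcal T\cup EQ$ is consistent and decides every ground atom $p(\bar a)$. Then there is a guarded binary, $\Delta_\Sigma$-acyclic program with the following properties.*

1. *It defines $p$ as $\{\bar a\mid\mathcal T\cup EQ\models p(\bar a)\}$.*
2. *For every constraint $c(\bar X)$, the query $c,\,p(\bar X)$ is bounded iff there is a constraint $\varphi(\bar X)$ such that*
$$\mathcal T\cup EQ\models\forall\bar X\big(c\to(p(\bar X)\leftrightarrow\varphi)\big).$$

*Proof.* Enumerate the constraints $\alpha_0,\alpha_1,\dots$ over $\Sigma$ that imply $p(\bar X)$ in $\mathcal T\cup EQ$. Likewise enumerate those, $\beta_0,\beta_1,\dots$, that imply $\neg p(\bar X)$. Put

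$$T_n=\bigvee_{i<n}\alpha_i,\qquad D_n=\neg\bigvee_{i<n}(\alpha_i\vee\beta_i).$$

Let $\alpha$ be any constraint, not necessarily over $\Sigma$, that implies $p(\bar X)$ in $\mathcal T\cup EQ$. For finite conjunctions $\mathcal T_0$ and $EQ_0$ of axioms, we have $EQ_0\wedge\alpha\models\mathcal T_0\to p(\bar X)$. An interpolant (Craig, 1957) is a constraint over $\Sigma$. So $\alpha$ is included in some $\alpha_i$. The same argument applies to $\neg p(\bar X)$ and the $\beta_i$.

Applied to the constraints $\bar X=\bar a$, this shows that $\bigcap_nD_n=\emptyset$. By consistency, the $T_n$ and $D_n$ therefore give a specification of the relation in part 1. Realize it with $\Gamma=\Delta_\Sigma$.

The query in part 2 is then bounded iff $c$ is disjoint from some $D_n$. In that case take $\varphi=T_n$. Conversely, given $\varphi$, the sets $c\wedge\varphi$ and $c\wedge\neg\varphi$ lie in some $\alpha_i$ and some $\beta_j$. So $c$ is disjoint from some $D_n$. □

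## 7. Acyclic Replacements

For $\Gamma=\emptyset$, Theorem 5.2 can be stated in terms of ground atoms alone. Fix an acceptable program $P$, and let $\Sigma$ be its set of function symbols. A *constant substitution* $\sigma$ simultaneously replaces constants outside $\Sigma$ by ground terms. Put

$$d_P^*(A)=\sup\{d_P(B)\mid B\sigma=A\text{ for some constant substitution }\sigma\}.$$

A program is *definite* if it has neither negated atoms nor constraints.

**Theorem 7.1** *Let $P$ be acceptable.*

**(i)** *The function $d_P^*$ is finite. There is an acyclic program $R$ that defines the relations of $P$ and satisfies $d_R\approx d_R^\emptyset\approx d_P^*$ on them.*

**(ii)** *$P$ has an exact $\emptyset$-replacement iff there is a function $g$ such that*
$$d_P(B)\le g(d_P(B\sigma))$$
*for all ground atoms $B$ and all constant substitutions $\sigma$.*

**(iii)** *$P$ has a definite exact $\emptyset$-replacement iff the condition in (ii) holds and $M_P$ is closed under constant substitutions.*

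*Proof.* We treat one relation $p$ at a time, with its specification $(\rho_p,d_P)$. Write a constraint $C$ over $\Sigma$ as a union of cells. Let $C^*$ be the union of the sets $[\bar t]$, where $\bar t$ ranges over their patterns. Then $C^*$ is positive and computable from $C$, and

$$C^*=\{\bar b\sigma\mid\bar b\in C,\ \sigma\text{ a constant substitution}\}.$$

Indeed, each $[\bar t]$ is closed under constant substitutions. Each of its elements is the image of a generic instance of $\bar t$, and that instance lies in $C$. In particular, $D_n^*=\{d_P^*\ge n\}$.

(i) A ground tuple $\bar a$ is an instance of only finitely many tuples over $\Sigma$, up to renaming of variables. Fix one generic instance of each. If $\bar a\in D_n^*$, then one of these finitely many instances has depth at least $n$. So $d_P^*$ is finite.

Since $\rho_p\setminus D_n^*=T_n\setminus D_n^*$, the pair $(\rho_p,d_P^*)$ is a specification. The sets $D_n^*$ are positive, so Theorem 5.2 applies with $\Gamma=\emptyset$.

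(ii) The condition says that $d_P^*\preceq d_P$. Since $d_P\le d_P^*$, it makes the program in (i) an exact replacement.

Conversely, suppose that an exact replacement exists, and fix $n$. Theorem 5.2 gives $m$ and a positive $E$ with $D_m\subseteq E\subseteq D_n$. Let $\bar b\in D_m$, and let $\sigma$ be a constant substitution. Permutations of the constants outside $\Sigma$ preserve $D_m$. So, without changing $\bar b\sigma$, we may assume that $\sigma$ changes no constant occurring in $E$. Then $\bar b\sigma\in E\subseteq D_n$. Hence $D_m^*\subseteq D_n$, which proves $d_P^*\preceq d_P$.

(iii) Suppose that both conditions hold. Then $T_n\subseteq T_n^*\subseteq\rho_p$. In the construction for (i), use the positive constraints $T_n^*$ in the `yes` blocks, as permitted at the end of Section 5.2. No tests remain, so line 11 can be omitted and the program is definite.

Conversely, let $R$ be a definite exact $\emptyset$-replacement. The condition in (ii) holds by that part. The model $M_R$ is the least Herbrand model of $R$, so it is closed under those constant substitutions that fix the constants of $R$. The relation $\rho_p=\bigcup_nT_n$ is invariant under permutations of the constants outside $\Sigma$. The renaming used in (ii) now gives closure under all constant substitutions. □

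By part (i), acyclic and acceptable programs define the same relations. They differ only in the non-ground queries that their level mappings can bound.

## 8. The Cost of the Elimination

Theorem 6.1 moves the work done by the model into the level mapping. In this section we measure the resulting increase in levels. The lower bound uses a program that, with linear depth, decides reachability along paths of tower length.

### 8.1 An Example: Bounded Reachability

Fix a deterministic Turing machine whose accepting state `acc` has no moves. The program REACH is the following, where line 3 stands for one clause per move $u\to v$.

```
1)  edge(f(X,Y),X) ←.
2)  edge(f(X,Y),Y) ←.
3)  edge(at(K,u),at(s(K),v)) ←.
4)  edge(at(K,conf(acc,L,R)),yes) ←.
5)  reach(0,X,X) ←.
6)  reach(0,X,Y) ← edge(X,Y).
7)  reach(0,X,Y) ← edge(X,V), edge(V,Y).
8)  reach(s(N),X,Y) ← reach(N,S,g(X)), ¬stuck(N,S,Y).
9)  stuck(N,S,Y) ← reach(N,S,g(V)), V ≠ Y, ¬step(N,S,V).
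10) step(N,S,V) ← edge(V,W), reach(N,S,g(W)).
```

Give $edge$ atoms level $0$. Give $reach$, $step$ and $stuck$ atoms the levels $3n+1$, $3n+2$ and $3n+3$, where $n$ counts the leading symbols $s$ of the first argument. This mapping shows that REACH is acyclic.

The relation $edge$ defines a graph on $\mathcal U$ of out-degree at most two, in which every term $g(v)$ is a sink. The graph has no cycles. Indeed, edges from $f$-terms decrease size, and edges from $at$-terms either increase the counter or lead to the sink `yes`.

Put $\delta_0=2$ and $\delta_{n+1}=2^{\delta_n}-1$. By induction, $\delta_n\ge tow(n)+1$.

**Lemma 8.1** *The atom $reach(\underline n,x,y)$ is true iff the graph has a path from $x$ to $y$ of length at most $\delta_n$.*

*Proof.* The case $n=0$ is immediate. Assume the claim for $n$, and put

$$set(t)=\{v\mid reach(\underline n,t,g(v))\text{ is true}\}.$$

At most $2^{\delta_n}$ sinks can be reached from $t$ within $\delta_n$ steps, so $set(t)$ has at most that many elements. Conversely, every non-empty set of at most $2^{\delta_n}$ terms equals some $set(t)$. Take for $t$ a complete binary $f$-tree of height $\delta_n$ with the terms $g(v)$ at its leaves, repeated if necessary.

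By clauses 8–10, $reach(\underline{n+1},x,y)$ therefore holds iff $x$ belongs to a set of at most $2^{\delta_n}$ vertices in which every vertex other than $y$ has a successor within the set. Since there are no cycles, following such successors from $x$ leads to $y$ in at most $2^{\delta_n}-1$ steps. Conversely, the vertices of a path of at most that length form such a set. □

### 8.2 Upper and Lower Bounds

**Theorem 8.2**

**(i)** *For every acceptable program $P$ over $\Sigma$ there is a constant $c$ such that the replacement $R$ in Theorem 6.1 can be chosen to satisfy*
$$d_R^{\Delta_\Sigma}(A)\le tow\big(c\,(d_P(A)+1)\big)$$
*for all ground atoms $A$ whose relation occurs in $P$.*

**(ii)** *There are an acceptable program $P$, a constant $c$, and atoms $A_w$ of size $O(|w|+1)$, indexed by binary words $w$, with the following property. For every set $\Gamma$ of constraints and every $\Gamma$-replacement $R$ of $P$, there are infinitely many $w$ such that:*

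- *every ground instance $A$ of $A_w$ satisfies $d_P(A)\le3|w|+c$;*
- *some ground instance $A$ of $A_w$ satisfies $d_R^\Gamma(A)\ge tow(|w|)$.*

*Proof.* (i) By Lemmas 4.4(i) and 2.1(iii), the words $w_1,\dots,w_j$ can be produced in time $tow(O(j))$. So the enumerator can be chosen with $N_j\le tow(O(j))$. Apply (2) with $n_j=j=d_P(A)+1$.

(ii) By the time hierarchy theorem (Hartmanis & Stearns, 1965), there are a language $K$ of binary words and a constant $e$ with two properties. First, a one-tape machine decides $K$ in at most $tow(n+e)$ steps on words of length $n$. Second, no machine decides $K$ in time $O(tow(n+2))$.

Let $P$ consist of REACH for this machine, the two clauses for $nat$, and

```
hard(N,X,Z) ← reach(N,X,yes), nat(Z).
```

This program is acyclic, and hence acceptable. For a word $w$ of length $n$, with initial configuration $c_w$, put

$$A_w=hard(\underline{n+e},\,at(0,c_w),\,Z).$$

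By Lemma 8.1, the $reach$ atom called by $A_w$ is true iff $w\in K$. If $w\notin K$, every ground instance of $A_w$ therefore has depth at most $3(n+e)+2$. Take $c=3e+2$.

Now let $R$ be a $\Gamma$-replacement of $P$. If $w\in K$, then $d_R^\Gamma$ is unbounded on the instances of $A_w$, by Corollary 4.5. Suppose that the assertion of (ii) fails for $R$. Then, for all but finitely many $w$,

$$w\in K\iff\text{some ground instance }A\text{ of }A_w\text{ has }d_R^\Gamma(A)\ge tow(n).\tag{3}$$

We show that the right-hand side can be decided too quickly. Put $m=tow(n)$, and write $\{d_R^\Gamma\ge m\}$ as in Lemma 4.4(ii). The program $R$ has finitely many guards. Replace each by a fixed positive definition in terms of basic inequalities, and distribute. After equating the free variables with the arguments of $A_w$, we obtain $2^{O(m)}$ systems of equalities and basic inequalities, each with $O(m+n)$ symbols.

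Such a system is satisfiable iff its equalities have a most general unifier and a generic instance of that unifier satisfies its inequalities. Indeed, a basic inequality that is false at a generic instance is false at all instances. All the systems can thus be checked in time $2^{m^{O(1)}}=O(tow(n+2))$.

By (3), with a finite table for the exceptions, this decides $K$ in time $O(tow(n+2))$. That contradicts the choice of $K$. □

Part (ii) concerns levels. It does not say that constructive negation evaluates $A_w$ quickly in $P$. It shows that a linear bound justified by a model may have to become non-elementary when only constraints can be used to justify it.

## 9. Conclusion

We have determined how much semantic information acceptable programs need, when they may be rewritten without changing their relations or their bounded queries. The basic inequalities always suffice, and any set of constraints that always suffices defines them positively. Plain acyclicity gives an exact replacement precisely under the condition of Theorem 7.1(ii). The elimination costs a tower of exponentials of linear height in the worst case. The proofs use the infinite supply of function symbols, and we make no claim for a finite language.

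We close by relating these results to earlier work. The aim of minimizing semantic information comes from Marchiori (1996a). That paper, like Bossi, Cocco, Etalle and Rossi (2002), decomposes the proof for a given program and leaves the program unchanged.

Among expressiveness results, Bezem (1993) showed that definite acyclic programs compute all total computable functions. Andréka and Németi (1978) and Voronkov (1995) characterized the relations and the computed answers of definite programs. These results do not describe which non-ground queries terminate. Our Lemma 4.4 adapts to the Prolog rule the description by equality formulas of the finite stages of three-valued semantics (Kunen, 1987).

The closest transformations concern definite programs. Binarization (Tarau & Boyer, 1990) builds the left-to-right order into continuations. Pedreschi, Ruggieri and Smaus (2002) make programs with bounded nondeterminism terminate under all selection rules, using a counter whose initial value is supplied with each query. Proposition 4.6 shows that once inequalities or negation are present, no transformation into acyclic programs can preserve all terminating atomic queries under all selection rules.

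Negation has been compiled into positive programs with inequalities for a restricted class by Kanchanasut and Stuckey (1990). Bruscoli, Levi, Levi and Meo (1994) gave a general compilation into a language with universally quantified goals. Theorem 6.1 covers every acceptable program, needs no quantified goals, and preserves boundedness exactly.

Finally, the representation of large sets by terms in Section 8.1 follows the idea behind the non-elementary lower bounds for pairing functions and for nonrecursive programs (Ferrante & Rackoff, 1979; Vorobyov & Voronkov, 1998).
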